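# A minimax estimator of large real and complex normal covariance matrices that nearly attains the best invariant risk under an invariant quadratic loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

The covariance matrix of a centred $p$-variate real or complex normal distribution is estimated from $n$ observations under the invariant quadratic loss. For $p>n$, Konno [J. Multivariate Anal. **100** (2009) 2237–2253] showed that estimators of Haff's type dominate the best scalar multiple of the sample covariance matrix. For all $n,p\ge2$ we construct an equivariant estimator which is exactly minimax. At every positive-definite covariance matrix, its risk exceeds that of any nonnegative-definite equivariant estimator with bounded risk by at most $C(1+\log\nu)^{10}\gamma^{-8}m^{4/3}/\nu$. Here $m=\min(n,p)$, $\nu=\max(n,p)$ and $\gamma=\max(1-m/\nu,m^{-2/27})$. The estimator dominates Konno's estimators when $p>n\ge n_0$. The constants $C$ and $n_0$, and two tuning constants in the estimator, are absolute but are not evaluated numerically.

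*Mathematics Subject Classification.* Primary: 62H12, Secondary: 62C20.

*Key words and phrases.* Minimax estimation, oracle inequality, nonlinear shrinkage, singular Wishart distributions.

## 1 Introduction

Shrinkage estimators of a covariance matrix $\Sigma$ are usually justified in one of two ways. The first is an exact comparison of risks, for instance under the loss

$$L(\widehat\Sigma,\Sigma)=\mathrm{Tr}(\widehat\Sigma\Sigma^{-1}-I_p)^2. \tag{1.1}$$

For $n\ge p$, Haff [4] improved the best scalar multiple of the sample covariance matrix, and Olkin and Selliah [12] gave a minimax triangular estimator. Averaging over rotations makes such an estimator orthogonally equivariant [14, 17]; see also [15, 18]. Konno [7] carried Haff's result to $p>n$, for real and complex data. Later work treats singular $\Sigma$ [2], risk expansions of ridge estimators [8], and Stein's loss [19].

The second justification is that the estimator does almost as well as an oracle which shrinks the eigenvalues knowing $\Sigma$. This has been proved for various losses in [1, 3, 9, 10, 11]. Those results are asymptotic, assume a bounded or spiked population spectrum, and do not give finite-sample minimaxity. Under (1.1), Yekutieli, Xiang, Wallin and Bogdan [22] express the oracle as the solution of a quadratic programme, and approach it in simulations by a hierarchical Bayes rule.

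This article shows that, for normal data and the loss (1.1), one estimator can have both properties. It is exactly minimax for all $n,p\ge2$, and it satisfies an oracle inequality with no condition on $\Sigma$ or on $p/n$. For $p>n$ its excess risk over the oracle is $O(n^{25/27}\log^{10}p)$. This improves to $O(n^{1/3}\log^{10}p)$ if $n/p$ is bounded away from one. For comparison, the best scalar multiple has risk at least $p/2$, and Konno's estimators lower it by at most $4n^2/p^2$.

The difficulty is that the margin below the minimax value can vanish as the population eigenvalues disperse. An adaptive rule must therefore fail with a probability that is small compared with this margin.

Section 2 treats the real case. Section 2.1 reduces the problem to a full-rank model, Section 2.2 estimates the conditional risk, Section 2.3 contains the main theorem, and Section 2.4 compares it with [7]. Section 3 gives the complex case, and Section 4 the longer proofs.

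The result is theoretical. Our tuning constants are conservative, and we do not claim that the exponents are optimal. Estimators are nonnegative definite throughout.

## 2 Real case

Let $X=Z\Sigma^{1/2}$, where $Z$ is $n\times p$ with independent standard normal entries, $n,p\ge2$, and $\Sigma$ is positive definite. Put $S=X^*X$, $m=\min(n,p)$ and $\nu=\max(n,p)$. To cover Section 3 with the same formulas, we write $*$ for the transpose, set $\beta=1$ and $\theta=2/\beta$, and keep the prime for real vectors.

By sufficiency and convexity we consider only estimators that are functions of $S$. The risk under (1.1) is $R(\widehat\Sigma,\Sigma)$. The letters $C,c$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm.

### 2.1 Reduction and calculus on eigenstructure

Write $S=O_1LO_1^*$ with $L=\mathrm{Diag}(\ell_1,\dots,\ell_m)$, $\ell_1>\dots>\ell_m>0$ and $O_1^*O_1=I_m$. For measurable $a=a(\ell)\in[0,\infty)^m$, define

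$$\widehat\Sigma_a=O_1\mathrm{Diag}(a_1\ell_1,\dots,a_m\ell_m)O_1^*,\qquad R^\star(\Sigma)=\inf_aR(\widehat\Sigma_a,\Sigma). \tag{2.1}$$

The infimum is taken separately at each $\Sigma$, so $R^\star$ is an oracle risk. The first theorem shows that it is a benchmark for every estimator with bounded risk.

**Theorem 2.1.** *If $\sup_\Sigma R(\widehat\Sigma,\Sigma)<\infty$, then $\widehat\Sigma$ vanishes on the kernel of $S$ almost surely. Moreover, for every $\Sigma$,*

$$\int R(\widehat\Sigma,\Gamma\Sigma\Gamma^*)\,d\Gamma\ge R^\star(\Sigma),$$

*where $d\Gamma$ is the Haar probability on the orthogonal group.*

Thus, for $p>n$, no positive-definite estimator dominates a scalar multiple of $S$. This answers negatively the question on $\widehat\Sigma^*_{\rm HF}$ in [7, Section 2.4].

By the *full-rank model* we mean the estimation of an $m\times m$ matrix $\Theta$ from a Wishart matrix $W_m(\nu,\Theta)$. Let $R_\circ(a,\Theta)$ be the risk of the rule (2.1) in that model. For $n\ge p$ it is the original model. For $p>n$ the next proposition explains the symmetry between $n$ and $p$ seen in [7, Remark 3.2].

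**Proposition 2.1.** *Let $p>n$ and $\Theta=V\Sigma V^*$, where $V$ is uniformly distributed on the $n\times p$ matrices with orthonormal rows. Then, for every $a$,*

$$R(\widehat\Sigma_a,\Sigma)=p-m+\mathbb E R_\circ(a,\Theta).$$

*Proof.* Write $Z=W^{1/2}V$, with $W=ZZ^*\sim W_n(p,I)$ independent of $V$. Let $XX^*=ULU^*$ and $F=U\mathrm{Diag}(a)U^*$. Then $\widehat\Sigma_a=X^*FX$ has loss $p-n+\mathrm{Tr}(FW-I)^2$.

Put $Y=W^{1/2}\Theta^{1/2}$. Given $\Theta$, we have $Y^*Y\sim W_n(p,\Theta)$ and $YY^*=XX^*$. The rule (2.1) applied to $Y^*Y$ is therefore $Y^*FY$, whose loss is $\mathrm{Tr}(FW-I)^2$. □

In the full-rank model write $S=OLO^*$, $y_i=\log\ell_i$, $y_{ij}=y_i-y_j$, and

$$B=L^{1/2}O^*\Theta^{-1}OL^{1/2},\qquad v_i=\mathbb E[B_{ii}\mid\ell],\qquad M_{ij}=\mathbb E[|B_{ij}|^2\mid\ell].$$

The matrix $B$ has the same eigenvalues as $W=\Theta^{-1/2}S\Theta^{-1/2}\sim W_m(\nu,I)$. Given $\ell$, the conditional risk of (2.1) is

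$$Q(a)=a'Ma-2a'v+m.$$

With the signs of the eigenvectors randomized, the density of $(y,O)$ with respect to Lebesgue and Haar measure is proportional to

$$\exp\Big\{\frac1\theta\Big(\nu\sum_iy_i-\sum_iB_{ii}+2\sum_{i<j}\log\sinh\frac{y_{ij}}2\Big)\Big\},\qquad y_1>\dots>y_m. \tag{2.2}$$

**Proposition 2.2.** *For $i\ne j$,*

$$M_{ij}=\frac{\ell_iv_j-\ell_jv_i}{\ell_i-\ell_j}=\frac{v_i+v_j}2-\frac{v_i-v_j}2\coth\frac{y_{ij}}2. \tag{2.3}$$

*Proof.* Put $K=O^*\Theta^{-1}O$ and rotate columns $i,j$ of $O$. The derivatives of $K_{ii}$, $K_{jj}$ and $\mathrm{Re}\,K_{ij}$ are $2\mathrm{Re}\,K_{ij}$, $-2\mathrm{Re}\,K_{ij}$ and $K_{jj}-K_{ii}$. Integration by parts in (2.2) gives

$$\mathbb E[K_{jj}-K_{ii}\mid\ell]=\beta(\ell_i-\ell_j)\mathbb E[(\mathrm{Re}\,K_{ij})^2\mid\ell]=(\ell_i-\ell_j)\mathbb E[|K_{ij}|^2\mid\ell].$$

Multiply by $\ell_i\ell_j$. □

### 2.2 Risk estimate for a class of invariant estimators

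Let $c_0\in(0,1)$ be the absolute constant fixed after Lemma 4.1, and put

$$\Lambda=1+\log\nu,\qquad \gamma=\max\Big(1-\frac m\nu,\ m^{-2/27}\Big),\qquad \varepsilon=\frac{\Lambda^{10}m^{4/3}}{\gamma^8\nu},$$

$$h=m^{-1/6}\nu^{-1/2},\qquad A=\frac1{c_0\gamma^2\nu},\qquad \mathcal A=[0,A]^m.$$

Stein's [16] estimate of $v_i$ is $\hat v_i=\nu+\sum_{j\ne i}\coth(y_{ij}/2)$. We smooth it with a kernel of Cauchy type, an idea due to Ledoit and Wolf [11]:

$$\kappa(x)=\coth\frac x2-\frac2x+\frac{2x}{x^2+h^2},\quad\kappa(0)=0,\qquad w_i=\nu+\sum_j\kappa(y_{ij}).$$

Guided by (2.3), define for $x\in\mathbb R^m$ the symmetric matrix

$$\mathcal M_{ii}(x)=x_i^2,\qquad\mathcal M_{ij}(x)=\kappa(y_{ij})\frac{\ell_ix_j-\ell_jx_i}{\ell_i+\ell_j}\quad(i\ne j).$$

Our estimate of the conditional risk is $\widehat Q(a)=a'\mathcal M(w)a-2a'w+m$.

**Theorem 2.2.** *In the full-rank model, suppose that $m\ge C\Lambda$, and let $a^\circ$ minimize $Q$ over $\mathcal A$. For every $\Theta$, the following hold with probability at least $1-\nu^{-100}$:*

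(i) $\|v-w\|^2\le C\Lambda^6m^{4/3}\nu$ *and* $\max_i\sum_j|\kappa(y_{ij})|\le C\Lambda^2\nu$;

(ii) $Q(a^\circ)\le\min_{a\in[0,\infty)^m}Q(a)+C\varepsilon$;

(iii) *for all $a\in\mathcal A$,*

$$\big|\{\widehat Q(a)-\widehat Q(a^\circ)\}-\{Q(a)-Q(a^\circ)\}\big|\le\tfrac12\{Q(a)-Q(a^\circ)\}+C\varepsilon.$$

Unlike the unbiased risk estimate in [7, Theorem 2.4], $\widehat Q$ contains no derivative of $a(\ell)$. It can therefore be minimized sample by sample.

### 2.3 Alternative estimators

Put $b_i=n+p-2i+1$ for $i\le m$, and define

$$M^0_{ii}=b_i(b_i+\theta),\qquad M^0_{ij}=b_{\max(i,j)}\ (i\ne j),\qquad d=(M^0)^{-1}b,\qquad R_0=p-b'd.$$

For real data with $n\ge p$, these are the weights of [12].

Let $G$ be an $m\times m$ standard normal matrix, and let $U$ be the Gram–Schmidt orthonormalization of the columns of $L^{1/2}G$. Define the doubly stochastic matrix $P=P(\ell)$ by $P_{ij}=\mathbb E_G|U_{ij}|^2$, and set $a^0=Pd$. In the full-rank model this rule is the rotation average of [14, 17]. What we need from it is a quantitative margin.

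**Theorem 2.3.** *For all $n,p\ge2$ the minimax risk is $R_0$. In the full-rank model, if $\Theta$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, then*

$$R_\circ(a^0,\Theta)\le m-b'd-c\,\nu^{-10}\rho,\qquad\rho=\max_{j<m}\lambda_{j+1}/\lambda_j. \tag{2.4}$$

Let $\hat a$ be a measurable minimizer of $\widehat Q$ over $\mathcal A$. Put $\bar d_i=\min(d_i,A)$ and $\bar a=P\bar d\in\mathcal A$. Define

$$\Delta=\widehat Q(\bar a)-\widehat Q(\hat a),\qquad j_1=\min(m-1,\nu-31),$$

$$\mathcal B=\{\ell_{j+1}/\ell_j>\nu^{-9}\text{ for some }1\le j\le j_1\}.$$

Our estimator $\widehat\Sigma_\dagger$ is the rule (2.1) with

$$a^\dagger=\begin{cases}\hat a&\text{if }m\ge C_0\Lambda,\ \mathcal B\text{ occurs and }\Delta>C_0\varepsilon,\\ a^0&\text{otherwise.}\end{cases} \tag{2.5}$$

**Theorem 2.4.** *There are absolute constants $C_0$ and $C$ such that, for all $n,p\ge2$ and every positive-definite $\Sigma$,*

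$$R(\widehat\Sigma_\dagger,\Sigma)<R_0\qquad\text{and}\qquad R(\widehat\Sigma_\dagger,\Sigma)\le R^\star(\Sigma)+C\,\frac{\Lambda^{10}m^{4/3}}{\gamma^8\nu}. \tag{2.6}$$

*In particular, $\widehat\Sigma_\dagger$ is minimax, and its excess risk over $R^\star$ is at most $C\Lambda^{10}m^{25/27}$.*

**Corollary 2.1.** *Some estimator that is admissible among nonnegative-definite estimators also satisfies* (2.6).

*Proof.* Consider the estimators whose risk nowhere exceeds that of $\widehat\Sigma_\dagger$. They form a convex subset of $L^2(\mathbb P_I)$, which is closed by Fatou's lemma. The risk at $I$ is the squared distance to the constant $I$, so it has a unique minimizer on this set. That minimizer is admissible. □

### 2.4 Risk comparisons

Let $p>n$. The best scalar multiple is $\alpha S$, with $\alpha=1/(n+p+\theta-1)$ and constant risk $R_1=p-\alpha np$. Konno's estimators are

$$\widehat\Sigma_{\rm HF}=\alpha\Big(S+\frac t{\mathrm{Tr}\,S^+}O_1O_1^*\Big),$$

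and his ranges for $t$ lie within $0<t\le2(n-1)/(p-n+1)$.

**Proposition 2.3.** *For such $t$, for $p>n\ge4$ and for all $\Sigma$,*

$$R(\widehat\Sigma_{\rm HF},\Sigma)\ge R_1-4n^2/p^2,\qquad R_0\le R_1-cn^3/p^2.$$

*Hence $\widehat\Sigma_\dagger$ dominates $\widehat\Sigma_{\rm HF}$ when $p>n\ge n_0$, for an absolute constant $n_0$.*

*Proof.* Put $\varphi_k=\alpha(\ell_k+t/\mathrm{Tr}\,S^+)$. By [7, Theorems 2.3 and 3.3], the risk of $\widehat\Sigma_{\rm HF}$ is

$$p+\mathbb E\,\mathrm{Tr}\{\Sigma^{-1}O_1\mathrm{Diag}(\varphi^{(1)}_k-2\varphi_k)O_1^*\}.$$

The formulas for $\varphi_k^{(1)}$ in the proofs of Propositions 2.2 and 3.2 there give $\varphi^{(1)}_k\ge\alpha\ell_k+2\alpha^2pt/\mathrm{Tr}\,S^+$. Thus

$$\varphi_k^{(1)}-2\varphi_k\ge-\alpha\ell_k-2\alpha^2(n+1)t/\mathrm{Tr}\,S^+.$$

The identities [7, (2.2) and (3.3)] give $\mathbb E[\mathrm{Tr}(\Sigma^{-1}O_1O_1^*)/\mathrm{Tr}\,S^+]\le p-n+1$. The first inequality follows.

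Next, $R_1-R_0=x'(M^0)^{-1}x$, where $x=b-\alpha M^0\mathbf 1$ has entries

$$x_i=\alpha\{(i-1)b_i-(n-i)(p-i)\}.$$

For $i\le n/4$ we have $|x_i|\ge\alpha np/16$. Since $\|M^0\|\le Cp^2$, the second inequality follows. □

At $\Sigma=I$, the choice $a_i=1/\ell_i$ gives $R^\star(I)=p-n$. Let $n\to\infty$ with $p>n$ and $n/p\to\tau\in(0,1]$. Then the relative improvement of $\widehat\Sigma_\dagger$ over $\alpha S$ at the identity tends to $\tau^2$, which is 25% for $\tau=1/2$. That of $\widehat\Sigma_{\rm HF}$ tends to zero.

## 3 Complex case

Now let the entries of $Z$ be independent circular complex normal variables with $\mathbb E|z_{ij}|^2=1$, and let $\Sigma$ be Hermitian positive definite. Read $*$ as the conjugate transpose, "orthogonal" as "unitary" and randomized signs as randomized phases. Set $\beta=2$, so that $\theta=1$.

**Theorem 3.1.** *With these conventions, all results of Section 2 hold in the complex case. In particular, for $n,p\ge2$ the estimator* (2.5) *is minimax and satisfies* (2.6).

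*Proof.* Formula (2.2) with $\theta=1$ is the complex Wishart density. In Proposition 2.2, invariance under phases gives $2\mathbb E[(\mathrm{Re}\,K_{ij})^2\mid\ell]=\mathbb E[|K_{ij}|^2\mid\ell]$. Every other argument in Sections 2 and 4 is written for both values of $\beta$. □

## 4 Proofs

### 4.1 Proof of Theorem 2.1

For the first assertion we may assume $p>n$. For a unit vector $u$ and $0<t<1$, take $\Sigma=I-(1-t)uu^*$. The loss is at least $(u^*\widehat\Sigma u/t-1)^2$. The likelihood ratio with respect to $\Sigma=I$ is

$$t^{-\beta n/2}\exp\{-\tfrac\beta2(t^{-1}-1)u^*Su\}\ge e^{-1}t^{-\beta n/2}\,1\{u^*Su\le t\}.$$

Averaging over $u$, we obtain

$$e\,t^2\sup_\Sigma R(\widehat\Sigma,\Sigma)\ge\mathbb E_I\Big[t^{-\beta n/2}\int_{u^*Su\le t}(u^*\widehat\Sigma u-t)^2\,du\Big].$$

The unit sphere of $\ker S$ has real codimension $\beta n$ in the whole sphere. As $t\to0$, the bracket therefore tends to a positive multiple of the mean of $(u^*\widehat\Sigma u)^2$ over that subsphere. By Fatou's lemma this mean is zero almost surely. Since $\widehat\Sigma$ is nonnegative definite, it vanishes on $\ker S$.

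The estimator $\int\Gamma^*\widehat\Sigma(\Gamma S\Gamma^*)\Gamma\,d\Gamma$ is equivariant and vanishes on $\ker S$. It commutes with sign changes of the eigenvectors, so it has the form (2.1). By convexity its risk at $\Sigma$ is at most $\int R(\widehat\Sigma,\Gamma\Sigma\Gamma^*)\,d\Gamma$. □

### 4.2 Proof of Theorem 2.2

We may take $\Theta=\mathrm{Diag}(\lambda_1,\dots,\lambda_m)$, with decreasing entries. Let $\mu_j$ be the least eigenvalue of the leading $j\times j$ block $W_j$ of $W$, so that $\mu_j$ is nonincreasing in $j$. The Courant–Fischer theorem gives

$$\lambda_j\mu_j\le\ell_j\le\lambda_j\|W\|. \tag{4.1}$$

**Lemma 4.1.** *Let $q\ge2$.*

(a) *The $L^q$ norm of $\|W-\nu I\|$ is at most $C\{\sqrt{\nu(m+q)}+m+q\}$.*

(b) *The $L^q$ norm of $\zeta_0=\mathrm{Tr}(W-\nu I)^2-(m-1)\mathrm{Tr}\,W$ is at most $Cq^2m\nu$.*

(c) *With $k=\nu-j+1$, we have $\mathbb E\mu_j^{-k/4}\le(C_1\nu/k^2)^{k/4}$ for an absolute constant $C_1\ge1$. In particular, $\mathbb P(\mu_m\le x)\le(C_1\nu x)^{1/4}$.*

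*Proof.* Part (a) is the integrated form of [20, Theorem 4.6.1]. In the complex case, apply that theorem to the matrix formed by the real and imaginary parts.

In (b), the mean is $\theta m\nu$. The Gaussian Poincaré inequality bounds the variance by

$$C\,\mathbb E[m\|W-\nu I\|^2\|W\|+m^2\mathrm{Tr}\,W]\le Cm^2\nu^2.$$

Now apply hypercontractivity to this polynomial of degree four.

For (c) we use a random direction, as in [13]. If $u$ is an independent uniform unit vector, then $1/(u^*W_j^{-1}u)\sim\chi^2_{\beta k}/\beta$. Also $u^*W_j^{-1}u\ge|u^*u_0|^2/\mu_j$, where $u_0$ is the eigenvector for $\mu_j$. The gamma and beta moment formulas give

$$\mathbb E(\chi^2_{\beta k}/\beta)^{-k/4}\le(C/k)^{k/4},\qquad\mathbb E|u^*u_0|^{k/2}\ge(ck/\nu)^{k/4}.$$

Since $|u^*u_0|$ is independent of $W_j$, (c) follows. □

We fix $c_0=1/(2e^4C_1)$. Put $r_0=0$ if $\gamma=1-m/\nu$, and $r_0=\gamma\nu$ otherwise. In the latter case $\gamma=m^{-2/27}$ and $\nu\le Cm$. So in both cases

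$$\Lambda^{10}r_0+1/\nu\le C\varepsilon. \tag{4.2}$$

The next lemma is an exponential form of the Stein–Haff identity. Its proof is the change of variables familiar from log-gases [5].

**Lemma 4.2.** *Let $\phi$ be a $C^1$ map from $\{y_1>\dots>y_m\}$ to $\mathbb R^m$. Suppose that $|\phi_i|\le1$, $\|\nabla\phi\|\le1/2$ and $|\phi_i-\phi_j|\le|y_{ij}|/2$. Then, with probability at least $1-e^{-x}$,*

$$\langle\phi,\hat v-v\rangle+\theta\,\mathrm{div}\,\phi\le\sum_iv_i\phi_i^2+4\sum_{i<j}\Big(\frac{\phi_i-\phi_j}{y_{ij}}\Big)^2+\theta\|\nabla\phi\|_F^2+\theta x.$$

*Proof.* The map $y\mapsto y+\phi(y)$ sends the chamber injectively into itself. If $f$ is the density (2.2), it follows that

$$\mathbb E\big[\det(I+\nabla\phi)\,f(y+\phi,O)/f(y,O)\big]\le1.$$

The ratio depends on $O$ only through $\exp\{-\theta^{-1}\sum_iB_{ii}(e^{\phi_i}-1)\}$. By the conditional Jensen inequality we may replace $B_{ii}$ by $v_i$.

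Now use $e^{\phi_i}-1\le\phi_i+\phi_i^2$, the bound $\log\det(I+\nabla\phi)\ge\mathrm{div}\,\phi-\|\nabla\phi\|_F^2$, and

$$2\log\frac{\sinh((u+t)/2)}{\sinh(u/2)}\ge t\coth\frac u2-\frac{4t^2}{u^2}\qquad(|t|\le u/2).$$

Markov's inequality finishes the proof. □

*Proof of Theorem 2.2.* Call an event *likely* if it fails with probability at most $\nu^{-101}$. Only a bounded number of such events will be intersected, and $m\ge C\Lambda$ makes $\nu$ large. Put $\omega=\sqrt{m\nu}$, and note that $m$, $1/h$ and $h\nu$ are all at most $\omega$.

Apply Lemma 4.1 with $q=\lceil\Lambda\rceil$, together with (4.1) and the inequalities of Jensen and Markov. It is then likely that

$$\max_i|v_i-\nu|\le C\omega,\qquad\zeta:=\mathbb E[\zeta_0\mid\ell]\le C\Lambda^2m\nu,\qquad\max_i|y_i-\log\lambda_i|\le C\Lambda. \tag{4.3}$$

Let $\psi(x)=\coth(x/2)-2/x$ and $\xi(x)=x/(x^2+h^2)$, so that $\kappa=\psi+2\xi$. The function $\psi$ is odd, with $|\psi|\le1$ and $0\le\psi'\le1$. Put

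$$u_i=\sum_{j\ne i}\frac1{y_{ij}},\qquad\tilde u_i=\sum_j\xi(y_{ij}),\qquad w^0_i=\nu+\sum_j\psi(y_{ij}),\qquad s(z)=\sum_j\frac1{z-y_j}.$$

Then $\hat v=w^0+2u$ and $w=w^0+2\tilde u$. Partial fractions give

$$2\sum_i\frac{u_i}{z-y_i}=s(z)^2+s'(z). \tag{4.4}$$

*Step 1: the density of the eigenvalues.* We show that it is likely that

$$\mathcal K:=\sup_{x\in\mathbb R}\sum_j|x+\mathrm ih-y_j|^{-1}\le C\Lambda^2\omega. \tag{4.5}$$

Fix $z=x+\mathrm ih$ and $\sigma\in\{\pm1,\pm\mathrm i\}$, and put $J=|\mathrm{Im}\,s(z)|=h\sum_j|z-y_j|^{-2}$. Apply Lemma 4.2 to $\phi_i=tf_i$, where $f_i=\mathrm{Re}\{\sigma/(z-y_i)\}$ and $t=h^2/8$.

Each of $|s'(z)|$, $|\mathrm{div}f|$ and $\|f\|^2$ is at most $J/h$. Moreover,

$$\|\nabla f\|_F^2\le\frac J{h^3},\qquad4\sum_{i<j}\Big(\frac{f_i-f_j}{y_{ij}}\Big)^2\le\frac{2J^2}{h^2}.$$

Dividing by $t$ and using (4.3) and (4.4), we get

$$\mathrm{Re}\{\sigma s(z)^2\}\le C\omega\mathcal K+C\omega J+J^2/4+C\Lambda\omega^2.$$

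By a union bound, it is likely that this holds for all four $\sigma$ and all $x\in h\mathbb Z$ within $C\Lambda+1$ of some $\log\lambda_i$. There are at most $\nu^C$ such points. For the best $\sigma$ the left side is at least $J^2/\sqrt2$, so $J^2\le C\omega\mathcal K+C\Lambda\omega^2$.

Let $N$ be the largest number of $y_j$ in a closed interval of length $h$. Such an interval contains one of the grid points, and there $J\ge N/(2h)$. For any real $x$, the $l$-th smallest of the numbers $|x+\mathrm ih-y_j|$ is at least $hl/(4N)$. Hence $\mathcal K\le4\Lambda N/h$, and

$$(N/h)^2\le C\Lambda\omega\,(N/h)+C\Lambda\omega^2.$$

This gives $N/h\le C\Lambda\omega$, and so (4.5). The second claim of (i) follows, because $|\kappa(x)|\le1+2/|x+\mathrm ih|$.

*Step 2: a sum rule.* For $i\ne j$ put

$$\chi_{ij}=1-\kappa(y_{ij})\tanh\frac{y_{ij}}2,\qquad\text{so that}\qquad0\le\chi_{ij}\le\frac{h^2}{y_{ij}^2+h^2}.$$

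By (2.3), $M=\mathcal M(v)+\Xi$, where $\Xi_{ii}=\mathrm{Var}(B_{ii}\mid\ell)$ and $\Xi_{ij}=\chi_{ij}M_{ij}$ are all nonnegative. We shall bound

$$\mathcal E=\|v-w\|^2+\sum_{i,j}\Xi_{ij}.$$

Summing (2.3) gives $\sum_{i\ne j}M_{ij}=(m-1)\sum_iv_i-\langle v-\nu\mathbf 1,\hat v-\nu\mathbf 1\rangle$. Since $B$ and $W$ have the same eigenvalues, it follows that

$$\sum_i\Xi_{ii}=\zeta+\langle v-\nu\mathbf 1,\hat v-v\rangle.$$

Again by (2.3), $\langle v,\hat v-w\rangle=\sum_{i\ne j}\chi_{ij}(v_i-M_{ij})$. With $g=w-\nu\mathbf 1$, these two identities yield

$$\mathcal E=\zeta+\sum_{i\ne j}\chi_{ij}v_i-\langle w,\hat v-w\rangle+\langle g,\hat v-v\rangle. \tag{4.6}$$

The second term is at most $C\nu mh\mathcal K\le C\Lambda^2m^{4/3}\nu$.

*Step 3: the third term of* (4.6). Put $H=\sum_{i,j}\xi'(y_{ij})$, the diagonal included. Then $H\ge0$, because $\xi'(x)=\int_0^\infty te^{-ht}\cos(tx)\,dt$.

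Write $s(x+\mathrm ih/2)=f_1(x)-\mathrm if_2(x)$, and let $\mathsf P$ be the Cauchy density with scale $h/2$. Then

$$f_2=\pi\sum_i\mathsf P(\cdot-y_i),\qquad\mathsf P*f_1=\sum_j\xi(\cdot-y_j).$$

The imaginary part of (4.4) reads $\pi\sum_iu_i\mathsf P(\cdot-y_i)=f_1f_2+f_2'/2$. Multiply by $f_1/\pi$, integrate, and use Jensen's inequality:

$$\langle\tilde u,u\rangle=\frac1\pi\int f_1^2f_2-\frac1{2\pi}\int f_1'f_2=\sum_i(\mathsf P*f_1^2)(y_i)-\frac H2\ge\|\tilde u\|^2-\frac H2.$$

This is a discrete relative of the classical cubic identity for the Hilbert transform, used in [21]. Since $\psi$ is increasing,

$$\langle w^0,u-\tilde u\rangle=\sum_{i<j}\frac{w_i^0-w_j^0}{y_{ij}}\,\frac{h^2}{y_{ij}^2+h^2}\ge0.$$

Therefore

$$-\langle w,\hat v-w\rangle\le2H. \tag{4.7}$$

*Step 4: the last term of* (4.6). Since $|\kappa|\le3/h$ and $|\kappa'|\le3/h^2$, Lemma 4.2 applies to $\phi=tg$ with $t=h^2/(12m)$.

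Put $\bar{\mathcal K}=\Lambda^2\omega$. On (4.5) we have, for all real $x$,

$$\sum_j|\kappa(x-y_j)|\le C\bar{\mathcal K},\qquad\sum_j|\kappa'(x-y_j)|\le C\bar{\mathcal K}/h.$$

Hence $|(g_i-g_j)/y_{ij}|\le C\bar{\mathcal K}/|y_{ij}+\mathrm ih|$, and

$$\sum_iv_ig_i^2+\sum_{i<j}\Big(\frac{g_i-g_j}{y_{ij}}\Big)^2+\|\nabla g\|_F^2\le Cm\bar{\mathcal K}^2\Big(\nu+\frac{\bar{\mathcal K}}h+\frac1{h^2}\Big)\le\frac{Cm\bar{\mathcal K}^3}h.$$

Also $\mathrm{div}\,g=\sum_{i\ne j}\kappa'(y_{ij})\ge2H-2m/h^2$. So it is likely that

$$\langle g,\hat v-v\rangle\le-2\theta H+Ch\bar{\mathcal K}^3+C\Lambda m/h^2.$$

As $\theta\ge1$, the term $-2\theta H$ absorbs (4.7). Finally $h\omega^3=m/h^2=m^{4/3}\nu$, so

$$\mathcal E\le C\Lambda^6m^{4/3}\nu. \tag{4.8}$$

This proves (i).

*Step 5: small eigenvalues of $B$.* Let $r$ be the number of eigenvalues of $B$ below $2/A$, and let $\Pi$ be the spectral projection for the others. Take $j=\min(m,\nu-\lceil\gamma\nu\rceil+1)$, so that $m-j\le r_0$. Interlacing and Lemma 4.1(c) give

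$$\mathbb P(r>r_0)\le\mathbb P(\mu_j<2/A)\le e^{-\gamma\nu}.$$

Since $\gamma\nu\ge\nu^{25/27}$, it is likely that $\bar r:=\mathbb E[r\mid\ell]\le r_0+1/\nu\le C\varepsilon$.

Let $a^\star$ minimize $Q$ over $[0,\infty)^m$. If $a_i^\star>0$, then $v_i=(Ma^\star)_i\ge a_i^\star v_i^2$, so $a_i^\star v_i\le1$. Thus $a^\star_i>A$ forces $v_i<1/A$. Since $B\succeq(2/A)\Pi$, it then forces $\mathbb E[(I-\Pi)_{ii}\mid\ell]>1/2$, which can happen for at most $2\bar r$ indices.

The entries of $M$ are nonnegative, so setting these coordinates to zero raises $Q$ by at most $4\bar r$. This proves (ii).

For $a\in\mathcal A$ put $x=a-a^\circ$ and $D=\mathrm{Diag}(x)$. Then

$$\mathrm{Tr}(DBDB)\ge A^{-2}\mathrm{Tr}(D\Pi D\Pi)\ge A^{-2}\|x\|^2-2r.$$

By the optimality of $a^\circ$,

$$Q(a)-Q(a^\circ)\ge x'Mx\ge A^{-2}\|x\|^2-2\bar r. \tag{4.9}$$

*Step 6: conclusion.* Let $\delta=v-w$. The off-diagonal entries of $\mathcal M(v)-\mathcal M(w)$ are bounded by $|\kappa(y_{ij})|(|\delta_i|+|\delta_j|)$, and the diagonal entries by $C\Lambda^2\nu|\delta_i|$. By (i) and the Schur test,

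$$\|\{\mathcal M(v)-\mathcal M(w)\}(a+a^\circ)-2\delta\|\le CA\Lambda^2\nu\|\delta\|.$$

Also $0\le a'\Xi a\le A^2\mathcal E$ on $\mathcal A$. The left side of (iii) is therefore at most

$$CA\Lambda^2\nu\,\mathcal E^{1/2}\|x\|+A^2\mathcal E\le\tfrac12A^{-2}\|x\|^2+CA^4\Lambda^4\nu^2\mathcal E.$$

The last term is at most $C\varepsilon$ by (4.8). Now (4.9) gives (iii). □

### 4.3 Proof of Theorem 2.3

Write $S=TT^*$, where $T$ is $p\times m$ and lower trapezoidal, with columns $t_i$. At $\Sigma=I$, Bartlett's decomposition gives $\|t_i\|^2\sim\chi^2_{\beta b_i}/\beta$ and $\mathbb E|t_i^*t_j|^2=M^0_{ij}$. So $M^0$ is positive definite, and $T\mathrm{Diag}(e)T^*$ has constant risk $p-m+Q^0(e)$, where

$$Q^0(e)=e'M^0e-2e'b+m.$$

The least value of this risk is $R_0$, attained at $e=d$.

**Lemma 4.3.** *We have $0<d_j\le1/b_j$ and $d_{j+1}-d_j\ge1/(8\nu^2)$.*

*Proof.* Put $\eta_j=1-\sum_{i<j}d_i$ and $f_j=b_j(b_j+\theta-1)$. Row $j$ of $M^0d=b$, and its difference with row $j+1$, are

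$$b_j\eta_j=b_j(b_j+\theta)d_j+\sum_{i>j}b_id_i,\qquad f_jd_j=f_{j+1}d_{j+1}+2\eta_{j+1}.$$

By backward induction, all $d_j$ and $\eta_j$ have the sign of $d_m$. Since $\eta_1=1$, they are positive, and $b_jd_j\le\eta_j\le1$.

The second equation then gives $b_jd_j\ge b_{j+1}d_{j+1}$. Using $m-j\le b_j/2$, the first gives $\eta_j\le(3b_j/2+\theta)d_j$. In particular $d_1\ge1/(4\nu)$. Finally,

$$f_j(d_{j+1}-d_j)=(4b_{j+1}+2+2\theta)d_{j+1}-2\eta_{j+1}\ge b_jd_{j+1},$$

and $f_j/b_j\le2\nu$. □

**Lemma 4.4.** *Let $F_{ij}=\sum_{k\le j}P_{ik}$. For $i>j$,*

$$\frac{\ell_i}{m\ell_j}\le F_{ij}\le\min\Big\{1-\frac1m,\ C\Big(\frac{m\ell_i}{\ell_j}\Big)^{1/4}\Big\}.$$

*Proof.* Let $G_j$ consist of the first $j$ columns of $G$, and let $g_1,\dots,g_m$ be its rows. Then $F_{ij}=\mathbb E_G(\Pi_j)_{ii}$, where $\Pi_j$ projects onto the range of $L^{1/2}G_j$.

Choose a unit vector $e$, depending only on $g_1,\dots,g_{j-1}$, with $g_ke=0$ for $k<j$. Since $L^{1/2}G_je$ lies in that range,

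$$(\Pi_j)_{ii}\ge\frac{\ell_i}{\ell_j}\,\frac{|g_ie|^2}{\sum_{k\ge j}|g_ke|^2}.$$

Taking expectations gives the lower bound.

By the Sherman–Morrison formula, $(\Pi_j)_{ii}=x/(1+x)$, where

$$x=\ell_i\,g_i\Big(\sum_{k\ne i}\ell_kg_k^*g_k\Big)^{-1}g_i^*\le\frac{\ell_i}{\ell_j}Y,\qquad Y=g_i\Big(\sum_{k\le j}g_k^*g_k\Big)^{-1}g_i^*.$$

Here $Y$ is a ratio $\chi^2_{\beta j}/\chi^2_\beta$ of independent variables. The upper bounds follow from $\mathbb E[Y/(1+Y)]=j/(j+1)$ and $\mathbb EY^{1/4}\le Cm^{1/4}$. □

*Proof of* (2.4). Let $\Gamma$ be Haar distributed and independent of $S$. Apply the rule $T\mathrm{Diag}(e)T^*$ to $\Gamma^*S\Gamma$ and rotate back. The QR decomposition of $L^{1/2}O^*\Gamma$ shows that the result is

$$\widetilde\Theta_e=OL^{1/2}U\mathrm{Diag}(e)U^*L^{1/2}O^*,$$

where, given $S$, the matrix $U$ has the law described in Section 2.3.

By triangular equivariance, the eigenvalues of $\widetilde\Theta_e\Theta^{-1}$ are distributed as those of $T\mathrm{Diag}(e)T^*$ at $\Theta=I$. By sign symmetry, $\mathbb E_G[U\mathrm{Diag}(e)U^*]=\mathrm{Diag}(Pe)$. Decompose the loss into its value at this mean and a variance, and use $B\succeq\mu_mI$. This gives

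$$Q^0(d)\ge R_\circ(Pd,\Theta)+\mathbb E[\mu_m^2(\|d\|^2-\|Pd\|^2)].$$

For each $j<m$, Lemmas 4.3 and 4.4 give

$$\begin{aligned}\|d\|^2-\|Pd\|^2&=\sum_i\sum_{k<l}P_{ik}P_{il}(d_l-d_k)^2\\&\ge(d_{j+1}-d_j)^2F_{j+1,j}(1-F_{j+1,j})\ge c\nu^{-6}\ell_{j+1}/\ell_j.\end{aligned}$$

By (4.1), $\ell_{j+1}/\ell_j\ge(\lambda_{j+1}/\lambda_j)\mu_m/\|W\|$. By Lemma 4.1, with probability at least $1/2$ we have both $\mu_m\ge c/\nu$ and $\|W\|\le C\nu$. This proves (2.4). With Proposition 2.1, it shows that the minimax risk is at most $R_0$.

*The lower bound.* We give the Hunt–Stein argument [6] in a form that covers $p>n$. Suppose that the set $\mathcal D$ of estimators with risk everywhere at most $\bar R<\infty$ is nonempty. It is convex, bounded and closed in $L^2(\mathbb P_I)$, hence weakly compact.

The nonsingular lower triangular matrices $g$ act affinely on $\mathcal D$ by $\delta\mapsto g^{-1}\delta(gSg^*)(g^*)^{-1}$. These maps are weakly continuous on $\mathcal D$. Indeed, it suffices to test against bounded functions with compact support, and likelihood ratios are bounded there. The group is solvable, so the Markov–Kakutani theorem, applied along its derived series, gives a fixed point $\delta$.

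Let $E_0=\mathrm{Diag}(I_m,0)$, whose orbit carries the law of $S$. By Fubini's theorem, $g^{-1}\delta(gE_0g^*)(g^*)^{-1}$ equals a constant matrix $D$ for almost all $g$. Moreover $g_0Dg_0^*=D$ whenever $g_0E_0g_0^*=E_0$. Taking $g_0$ diagonal shows that $D=\mathrm{Diag}(e,0)$. Hence $\delta=T\mathrm{Diag}(e)T^*$ almost surely, and $\bar R\ge R_0$. □

### 4.4 Proof of Theorem 2.4

By Proposition 2.1 it suffices to prove, in the full-rank model and for every $\Theta$, that

$$\mathbb EQ(a^\dagger)<Q^0(d),\qquad\mathbb EQ(a^\dagger)\le\mathbb E\min_{a\ge0}Q(a)+C\varepsilon. \tag{4.10}$$

If $m<C_0\Lambda$, then $a^\dagger=a^0$. Both claims then follow from (2.4), since $Q^0(d)\le Q^0(\mathbf 1/\nu)\le m(m+1)/\nu\le2C_0\varepsilon$. So assume $m\ge C_0\Lambda$. In Steps 1–3 the constants $C$ do not depend on $C_0$.

*Step 1: truncation of $a^0$.* Put $d^+=d-\bar d$ and $a^+=Pd^+=a^0-\bar a$. Let $r_1$ be the number of nonzero entries of $d^+$.

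If $d_i>A$, then $b_i<c_0\gamma^2\nu$ by Lemma 4.3. This is impossible when $\gamma=1-m/\nu$. Since the $b_i$ are distinct positive integers, in every case $r_1\le\gamma r_0$ and $\sqrt{mr_1}\le r_0$.

Apply Jensen's inequality to $\widetilde\Theta_{d^+}$. As $M^0$ has nonnegative entries,

$$\mathbb E[a^{+\prime}Ma^+]\le d^{+\prime}M^0d^+\le d^{+\prime}b\le r_1.$$

The triangle inequality gives $|Q(a^0)^{1/2}-Q(\bar a)^{1/2}|\le(a^{+\prime}Ma^+)^{1/2}$. Since $\mathbb EQ(a^0)\le m$, we conclude from (4.2) that

$$\mathbb E|Q(a^0)-Q(\bar a)|\le2\sqrt{mr_1}+r_1\le C\varepsilon. \tag{4.11}$$

Further, $\langle a^+,v\rangle$ is the conditional expectation, given $\ell$, of $\mathrm{Tr}(\widetilde\Theta_{d^+}\Theta^{-1})$. This trace is distributed as $\sum_id_i^+\chi^2_{\beta b_i}/\beta$, so its $L^q$ norm is at most $Cqr_1$. Hence $\langle a^+,v\rangle\le C\Lambda r_1$ with probability at least $1-\nu^{-100}$. On that event,

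$$Q(a^0)\ge Q(\bar a)-2\langle a^+,v\rangle\ge Q(\bar a)-C\varepsilon. \tag{4.12}$$

Let $\mathcal G$ be the event on which (4.12) and the conclusions of Theorem 2.2 hold, so that $\mathbb P(\mathcal G^c)\le2\nu^{-100}$. On $\mathcal G$, part (iii) gives $-C\varepsilon\le\widehat Q(\hat a)-\widehat Q(a^\circ)\le0$. It follows that

$$Q(\hat a)\le Q(a^\circ)+C\varepsilon,\qquad\tfrac23\Delta-C\varepsilon\le Q(\bar a)-Q(a^\circ)\le2\Delta+C\varepsilon. \tag{4.13}$$

Off $\mathcal G$ we use the bound $\bar Q:=\sup_{\mathcal A}Q\le m\,\mathbb E[(1+A\|W\|)^2\mid\ell]$. As $A\nu\le Cm^{4/27}$, the $L^2$ norm of $\bar Q$ is at most $C\nu^2$.

*Step 2: minimaxity.* Let $\mathcal S=\mathcal B\cap\{\Delta>C_0\varepsilon\}$. If $C_0$ is large, (4.12) and (4.13) give $Q(\hat a)\le Q(a^0)$ on $\mathcal S\cap\mathcal G$. Therefore

$$\mathbb EQ(a^\dagger)-\mathbb EQ(a^0)\le\mathbb E[\bar Q;\,\mathcal B\setminus\mathcal G]\le C\nu^2\,\mathbb P(\mathcal B)^{1/4}\,\mathbb P(\mathcal G^c)^{1/4}.$$

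By (4.1), $\mathcal B$ implies $\rho\|W\|/\mu_{j_1}>\nu^{-9}$. Since $\nu-j_1+1\ge32$, Lemma 4.1 shows that $\|W\|$ and $1/\mu_{j_1}$ both have $L^8$ norm at most $C\nu$. Markov's inequality then gives $\mathbb P(\mathcal B)\le C\nu^{44}\rho^4$.

Combining this with (2.4),

$$\mathbb EQ(a^\dagger)\le Q^0(d)-(c\nu^{-10}-C\nu^{-12})\rho.$$

Both terms in the bracket carry the same factor $\rho>0$, and $\nu\ge C_0$. For a large absolute constant $C_0$, this proves the first claim of (4.10) for every $\Theta$.

*Step 3: dispersed samples.* We show that $\Delta\le C\varepsilon$ on $\mathcal G\setminus\mathcal B$.

Let $\mathcal J=\emptyset$ if $j_1=m-1$, and $\mathcal J=\{j_1+1,\dots,m\}$ otherwise. Then $|\mathcal J|\le31$, and $\mathcal J$ is empty unless $\nu\le m+29$. Consequently

$$(A\nu)^2\big(m/\nu+\Lambda^4|\mathcal J|\big)\le C\varepsilon. \tag{4.14}$$

Off $\mathcal B$, if $i\ne j$ are not both in $\mathcal J$, then $|y_{ij}|\ge9\log\nu$, and so $|\kappa(y_{ij})-\mathrm{sgn}\,y_{ij}|\le C/\nu$. For distinct $i,j\notin\mathcal J$ this gives

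$$|w_i-b_i|\le C,\qquad|\mathcal M_{ii}(w)-M^0_{ii}|\le C\nu,\qquad|\mathcal M_{ij}(w)-M^0_{ij}|\le C.$$

For $i\in\mathcal J$, Theorem 2.2(i) gives $|w_i|\le C\Lambda^2\nu$ and $\sum_j|\mathcal M_{ij}(w)-M^0_{ij}|\le C\Lambda^4\nu^2$. By (4.14),

$$\sup_{\mathcal A}|\widehat Q-Q^0|\le C\varepsilon.$$

Next, Lemma 4.4 gives $\sum_{i>j}F_{ij}\le C/\nu$ for $j\le j_1$. For $j>j_1$ this sum is at most $|\mathcal J|$. Since $\bar d$ is nondecreasing and $\sum_iF_{ij}=j$, summation by parts yields

$$\sum_i|\bar a_i-\bar d_i|\le2\sum_{j<m}(\bar d_{j+1}-\bar d_j)\sum_{i>j}F_{ij}\le CA(1/\nu+|\mathcal J|).$$

The partial derivatives of $Q^0$ on $\mathcal A$ are at most $CA\nu^2$ in absolute value, and $Q^0(\bar d)\le Q^0(d)+2r_1$. Hence

$$Q^0(\bar a)\le Q^0(d)+C\varepsilon\le Q^0(\hat a)+C\varepsilon.$$

It follows that $\Delta\le C\varepsilon$.

*Step 4: the oracle inequality.* On $\mathcal G\cap\mathcal S$, (4.13) gives $Q(\hat a)\le Q(a^\circ)+C\varepsilon$. On $\mathcal G\setminus\mathcal S$, Step 3 gives $\Delta\le(C_0+C)\varepsilon$. By (4.13), $Q(\bar a)\le Q(a^\circ)+(2C_0+C)\varepsilon$ there.

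On $\mathcal G$, Theorem 2.2(ii) replaces $Q(a^\circ)$ by $\min_{a\ge0}Q(a)$ at a cost of $C\varepsilon$. The complement of $\mathcal G$ contributes at most $\mathbb E[\bar Q;\mathcal G^c]\le C\nu^{-48}\le C\varepsilon$. Finally, (4.11) replaces $\bar a$ by $a^0$ on $\mathcal S^c$ at a cost of $C\varepsilon$. This proves the second claim of (4.10). □

## References

[1] Bodnar, T., Derumigny, A. and Parolya, N. (2026). Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices. arXiv:2612.04254.

[2] Chételat, D. and Wells, M. T. (2016). Improved second order estimation in the singular multivariate normal model. J. Multivariate Anal. **147** 1–19.

[3] Donoho, D., Gavish, M. and Johnstone, I. (2018). Optimal shrinkage of eigenvalues in the spiked covariance model. Ann. Statist. **46** 1742–1778.

[4] Haff, L. R. (1980). Empirical Bayes estimation of the multivariate normal covariance matrix. Ann. Statist. **8** 586–597.

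[5] Johansson, K. (1998). On fluctuations of eigenvalues of random Hermitian matrices. Duke Math. J. **91** 151–204.

[6] Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. Ann. Math. Statist. **28** 573–601.

[7] Konno, Y. (2009). Shrinkage estimators for large covariance matrices in multivariate real and complex normal distributions under an invariant quadratic loss. J. Multivariate Anal. **100** 2237–2253.

[8] Kubokawa, T. and Inoue, A. (2014). Estimation of covariance and precision matrices under scale-invariant quadratic loss in high dimension. Electron. J. Statist. **8** 130–158.

[9] Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. Probab. Theory Related Fields **151** 233–264.

[10] Ledoit, O. and Wolf, M. (2021). Shrinkage estimation of large covariance matrices: Keep it simple, statistician? J. Multivariate Anal. **186** 104796.

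[11] Ledoit, O. and Wolf, M. (2022). Quadratic shrinkage for large covariance matrices. Bernoulli **28** 1519–1547.

[12] Olkin, I. and Selliah, J. B. (1977). Estimating covariances in a multivariate normal distribution. Statistical Decision Theory and Related Topics II 313–326. Academic Press, New York.

[13] Sankar, A., Spielman, D. A. and Teng, S.-H. (2006). Smoothed analysis of the condition numbers and growth factors of matrices. SIAM J. Matrix Anal. Appl. **28** 446–476.

[14] Sharma, D. and Krishnamoorthy, K. (1983). Orthogonal equivariant minimax estimators of bivariate normal covariance matrix and precision matrix. Calcutta Statist. Assoc. Bull. **32** 23–45.

[15] Sheena, Y. (2002). On minimaxity of some orthogonally invariant estimators of bivariate normal dispersion matrix. J. Japan Statist. Soc. **32** 193–207.

[16] Stein, C. (1986). Lectures on the theory of estimation of many parameters. J. Soviet Math. **34** 1373–1403.

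[17] Takemura, A. (1984). An orthogonally invariant minimax estimator of the covariance matrix of a multivariate normal population. Tsukuba J. Math. **8** 367–376.

[18] Takemura, A. and Sheena, Y. (2005). Distribution of eigenvalues and eigenvectors of Wishart matrix when the population eigenvalues are infinitely dispersed and its application to minimax estimation of covariance matrix. J. Multivariate Anal. **94** 271–299.

[19] Tsukuma, H. (2016). Estimation of a high-dimensional covariance matrix with the Stein loss. J. Multivariate Anal. **148** 1–17.

[20] Vershynin, R. (2018). High-Dimensional Probability. Cambridge University Press.

[21] Voiculescu, D. (1993). The analogues of entropy and of Fisher's information measure in free probability theory, I. Comm. Math. Phys. **155** 71–92.

[22] Yekutieli, D., Xiang, D., Wallin, J. and Bogdan, M. (2026). Hierarchical Bayesian estimation of covariance matrices. arXiv:2606.24751.
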